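# Formation Control of Graphs without a Book Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the graphs on which the distance-based gradient law works for every desired formation. In dimension $d=2,3$, all undesired equilibria are exponentially unstable, for all realizable desired distances (zero allowed) and all admissible edge potentials, if and only if the graph has no $K_{1,1,d}$ minor. For analytic potentials, the same condition characterizes almost global asymptotic stability. No genericity is assumed. In 3-D, the class contains all outerplanar graphs and all wheels, with any number of flex nodes. In the plane, we also find the exact condition for instability of all undesired equilibria when the desired distances are positive. If the potentials prevent collisions between neighbors, it is the absence of a $K_4$ minor.

## I. Introduction

The gradient law for distance-based formation control locally stabilizes infinitesimally rigid formations [3], but it also creates undesired equilibria. Pham, Trinh and Ahn [1] proved that all of these are unstable for two graphs: a triangle with a flex (pendant) node in the plane, and a tetrahedron with a flex node in 3-D. Their theorems hold for every feasible set of distances and a whole class of potentials. Further flex edges are treated in [2]. Related results exist for trees [4] and for simplices [5]. Chen, Belabbas and Başar [6] proved almost global convergence for triangulated Laman graphs in the plane. They assume strict triangle inequalities, monotone collision-avoiding interactions, and an equivariant Morse potential.

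Other approaches enlarge the state space. On complete graphs, the equal-weight quartic potential can have undesired local minima [7], which one extra dimension removes [8]. With communication and auxiliary phases, any connected graph can be used in the plane [9].

Here we keep the gradient law unchanged and ask for which graphs the conclusion of [1] holds. The answer involves the *book* $K_{1,1,d}$, which consists of $d$ triangles sharing one edge. The contributions are as follows.

- For $d=2,3$, the conclusion holds for all feasible distances and admissible potentials exactly when the graph has no $K_{1,1,d}$ minor (Theorem 3.3). Necessity uses zero desired distances, unless the book is a subgraph.
- For positive distances in the plane, it holds exactly when there is no $K_4$ minor and every edge lies in a cut of at most two edges (Theorem 3.1).
- For collision-avoiding potentials in the plane, it holds exactly when there is no $K_4$ minor (Theorem 3.1). This extends the instability result of [6] to all series-parallel graphs and removes its monotonicity, Morse and strict triangle hypotheses.

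For analytic potentials, instability yields almost global convergence, also when one agent acts as a leader.

Several tools come from earlier work. Stress matrices and their restriction to infinitesimal motions are from rigidity theory [10]. Perturbations normal to a degenerate formation appear in [1], [5], [7]. The elimination in Appendix A is related to the inductive Hessian analysis of [6]. Encoding minors by zero-length edges follows Belk and Connelly [11].

Section II gives the model. Section III studies the undesired equilibria, and Section IV adds a leader. Section V contains examples, and Section VI concludes.

## II. Preliminaries

### A. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with at least two nodes. A *minor* is obtained by deleting nodes or edges and contracting edges. A *block* is a bridge or a maximal 2-connected subgraph. A *cut* is the set of all edges between a node set and its complement. For $S\subset\mathcal V$, let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$.

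We use four classical facts.

- **(G1)** A graph with no $K_4$ minor is a spanning subgraph of a *2-tree*, that is, a graph grown from one edge by repeatedly joining a new node to both ends of an edge [12].
- **(G2)** If $\mathcal G$ is 2-connected with no $K_4$ minor and $ab\in\mathcal E$, then $\mathcal G-ab$, with terminals $a,b$, is built from single edges by series and parallel compositions [13].
- **(G3)** A 2-connected graph with a $K_4$ minor arises from a simple 3-connected graph by replacing each edge $ab$ with a connected graph $N_{ab}$ that meets the rest only in $a,b$. Either $N_{ab}$ is the edge $ab$, or $N_{ab}+ab$ is 2-connected [14].
- **(G4)** The 3-connected graphs with no $K_5-e$ minor are the wheels (including $K_4$), the triangular prism and $K_{3,3}$ [15], [16].

### B. Desired formations

Agent $i$ has position $p_i\in\mathbb R^d$, where $d\ge2$. The desired distances are *feasible* if $\bar d_{ij}=\|q_i-q_j\|$ on all edges, for some configuration $q$ in $\mathbb R^d$. We allow $\bar d_{ij}=0$, which asks two agents to meet. Put
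$$z_{ij}=p_i-p_j,\qquad e_{ij}=\|z_{ij}\|^2-\bar d_{ij}^{\,2},\qquad \mathcal Q_C=\{p: e_{ij}=0\ \text{ for all } ij\in\mathcal E\}.$$

### C. Potentials and control law

**Assumption 2.1 (admissible potentials).** Each edge has a $C^2$ function $\phi_{ij}$ with $\phi_{ij}(0)=0$, with $x\phi_{ij}'(x)>0$ for $x\ne0$, and with $\phi_{ij}(x)\to\infty$ as $x\to\infty$. Its domain is either

- $[-\bar d_{ij}^{\,2},\infty)$, or
- $(-\bar d_{ij}^{\,2},\infty)$, in which case $\bar d_{ij}>0$ and $\phi_{ij}\to\infty$ at the left endpoint.

Potentials of the second kind are called *collision-avoiding*.

The standard examples are $x^2$ and $x^2/(x+\bar d_{ij}^{\,2})$. For $\bar d_{ij}=0$ one may also take $\phi_{ij}(x)=x$. Unlike [1], we do not require $\phi_{ij}'$ to be monotone. The growth conditions play no role in the instability proofs.

With $V=\frac12\sum_{ij\in\mathcal E}\phi_{ij}(e_{ij})$ and $g_{ij}=\phi'_{ij}(e_{ij})$, the control law is
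$$\dot p_i=-\nabla_{p_i}V=-\sum_{j:\,ij\in\mathcal E}g_{ij}z_{ij}.\tag{1}$$
An equilibrium outside $\mathcal Q_C$ is *undesired*. We call it *spurious* if the Hessian of $V$ there is positive semidefinite. Otherwise it is exponentially unstable.

The set $\mathcal Q_C$ is *almost globally asymptotically stable* if it is asymptotically stable and almost every trajectory converges to one of its points. The next lemma is standard; compare [18].

**Lemma 2.1.** Suppose there is no spurious equilibrium. Then the initial conditions whose trajectories converge to an undesired equilibrium form a null set. If the potentials are analytic, $\mathcal Q_C$ is almost globally asymptotically stable.

*Proof.* The centroid is constant, and the sublevel sets of $V$ are compact modulo translations. Hence trajectories are precompact in the domain of $V$.

The time-one map is a $C^1$ local diffeomorphism. At an undesired equilibrium, its derivative has an eigenvalue larger than one. By the center-stable manifold theorem [17, Thm. III.7], the points whose forward orbits stay in a small neighborhood of that equilibrium lie in a $C^1$ disc of positive codimension. Countably many such neighborhoods cover the undesired equilibria, and preimages of null sets are null. This proves the first claim.

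If $V$ is analytic, every precompact trajectory converges to an equilibrium, by Łojasiewicz's theorem (see [19]). The set $\mathcal Q_C=V^{-1}(0)$ is stable because $V$ decreases. It attracts a neighborhood because the Łojasiewicz gradient inequality excludes other equilibria near it. ∎

## III. Stability Analysis of Undesired Equilibria

### A. The Hessian and the stress matrix

With $\rho_{ij}=\phi_{ij}''(e_{ij})$, the Hessian of $V$ is the quadratic form
$$H(u)=\sum_{ij\in\mathcal E}\Big[g_{ij}\|u_i-u_j\|^2+2\rho_{ij}\big(z_{ij}^T(u_i-u_j)\big)^2\Big].\tag{2}$$
An edge is *stressed* if $g_{ij}\neq0$, and *collapsed* if $z_{ij}=0$. A configuration is *reduced* if no edge with $\bar d_{ij}=0$ is collapsed. In a reduced configuration, $g_{ij}$ has the sign of $e_{ij}$, and every collapsed edge has $g_{ij}<0$.

**Lemma 3.1.** If $\mathcal G$ has a spurious equilibrium, then passing to blocks and contracting edges gives a graph with a single block that has a reduced spurious equilibrium, for some feasible distances and admissible potentials.

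*Proof.* The function $V$ is a sum over blocks, and the configurations of the blocks modulo translation are independent coordinates. So a spurious equilibrium restricts to a spurious equilibrium on any block containing an edge with $e_{ij}\ne0$.

Suppose $\bar d_{ij}=0$ and $z_{ij}=0$. Restrict $V$ to the subspace $p_i=p_j$. Since $q_i=q_j$, edges made parallel by contracting $ij$ have equal desired lengths, and the sum of their potentials is admissible. The restriction is therefore a potential for the contracted graph, and the equilibrium remains spurious.

Repeat these two operations as long as possible. ∎

For $F\subset\mathcal E$ and $x\in\mathbb R^{\mathcal V}$, define
$$\Omega_F(x)=\sum_{ij\in F}g_{ij}(x_i-x_j)^2.$$
We write $\Omega$ both for $\Omega_{\mathcal E}$ and for its symmetric matrix. Call $F$ *balanced* if $\sum_{j:\,ij\in F}g_{ij}z_{ij}=0$ for all $i$. In that case the matrix of $\Omega_F$ annihilates $(\ell(p_i))_i$ for every affine function $\ell$. At an equilibrium, $\mathcal E$ is balanced.

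**Lemma 3.2.** Let $p$ be a reduced spurious equilibrium.

(a) If $F$ is balanced and contains a stressed edge, then $\Omega_F(x)<0$ for some $x$. This applies to $F=\mathcal E$.

(b) Suppose a vector $\nu\ne0$ is orthogonal to $z_{ij}$ on every edge with $x_i\ne x_j$. Then $\Omega(x)\ge0$, with equality only if $\Omega x=0$. In particular, the agents do not lie in a hyperplane.

(c) If a node $v$ of degree at most $d$ meets a stressed edge, then $\Omega_{vv}=\sum_jg_{vj}>0$. Moreover, $p_v$ lies in the affine hull of the neighbors joined to $v$ by stressed edges.

*Proof.* (a) Balance gives $\sum_Fg_{ij}\|z_{ij}\|^2=0$. Hence
$$\sum_Fg_{ij}\|q_i-q_j\|^2=-\sum_Fg_{ij}e_{ij}<0,$$
and some coordinate of $q$ serves as $x$.

(b) For $u_i=x_i\nu$, formula (2) gives $H(u)=\|\nu\|^2\Omega(x)$ and $(Hu)_i=(\Omega x)_i\nu$. Since $H\succeq0$, we have $\Omega(x)\geq 0$, and $H(u)=0$ implies $Hu=0$. If the agents lay in a hyperplane, its normal would work for every $x$, contradicting (a).

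(c) Balance at $v$ is a nontrivial linear relation among at most $d$ vectors $z_{vj}$, so these vectors have a common normal. Apply (b) to the indicator vector of $v$. Column $v$ of $\Omega$ is nonzero, so $\Omega_{vv}>0$. Balance now reads $p_v=\sum_jg_{vj}p_j/\Omega_{vv}$. ∎

**Lemma 3.3.** Let $p$ be a reduced spurious equilibrium, and let $R$ be a set of nodes with affinely independent positions. Then some nonempty $S\subset\mathcal V\setminus R$ is connected through stressed edges and satisfies $|\partial S|\ge d+1$.

*Proof.* Take $x$ with $\Omega(x)<0$. After subtracting an affine function of the positions, we may assume $x=0$ on $R$. So there is a minimal $S\subset\mathcal V\setminus R$ whose principal submatrix $\Omega[S]$ is not positive semidefinite.

By minimality, $S$ is connected through stressed edges. Also $\Omega[S]$ is nonsingular. Otherwise we could add a kernel vector to a vector of negative value so as to cancel one entry, without changing that value.

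Suppose $|\partial S|\le d$. Then a nonconstant affine function $\ell$ vanishes at the positions of $\partial S$. The vector $y=(\ell(p_i))_i$ satisfies $\Omega y=0$. Thus $\Omega[S]\,y|_S=0$, and so $y|_S=0$. The gradient of $\ell$ is therefore orthogonal to every edge meeting $S$. Lemma 3.2(b) gives $\Omega[S]\succeq0$, a contradiction. ∎

### B. Series-parallel graphs and formations in the plane

The next two lemmas hold for every $d\ge2$.

**Lemma 3.4.** Let $\mathcal G$ have no $K_4$ minor, and let $p$ be a reduced spurious equilibrium. Then every edge either has its desired length or is collapsed, and at least one edge is collapsed.

*Proof.* See Appendix A. ∎

**Lemma 3.5.** If a 2-connected graph with no $K_4$ minor has a reduced spurious equilibrium, then it has a $K_{1,1,d}$ minor.

*Proof.* A *motion* of a subgraph is a vector $u$ with $z_{ij}^T(u_i-u_j)=0$ on all its edges. For a subgraph $N$ with terminals $s,t$, let
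$$U(N)=\{u_s-u_t: u\text{ is a motion of }N\},\qquad c(N)=d-\dim U(N).$$
Translations are motions. Hence $U(N)=U(N_1)+U(N_2)$ for a series composition, and $U(N)=U(N_1)\cap U(N_2)$ for a parallel one. If $p_s\ne p_t$, infinitesimal rotations show that $c(N)\le1$.

*Claim.* If $N$ is series-parallel and $p_s=p_t$, then $N$ contains disjoint connected sets $A\ni s$ and $B\ni t$, and at least $c(N)$ further nodes each adjacent to both sets.

We use induction on $N$.

- If $N$ is one edge, it is collapsed and $c(N)=0$.
- For a parallel composition, $c(N)\le c(N_1)+c(N_2)$. Take the unions of the sets found in $N_1$ and $N_2$.
- For a series composition at a node $m$, with $s\in N_1$, we have $c(N)\le c(N_1)$. If $p_m=p_s$, apply the claim to $N_1$ and add all of $N_2$ to $B$. If $p_m\neq p_s$, then $c(N)\le1$. In that case delete $m$ from an $s$–$t$ path, and take the two remaining parts as $A$ and $B$.

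Now let $ab$ be a collapsed edge, given by Lemma 3.4. Every motion $u$ of $\mathcal G-ab$ is a motion of $\mathcal G$. Since all $g_{ij}\le0$,
$$0\le H(u)\le g_{ab}\|u_a-u_b\|^2,$$
so $u_a=u_b$. Thus $c(\mathcal G-ab)=d$. By (G2) the claim applies to $\mathcal G-ab$, and adding $ab$ gives the minor. ∎

**Theorem 3.1.** Let $d=2$, and consider only feasible distances that are all positive.

(a) All undesired equilibria are exponentially unstable, for all such distances and all collision-avoiding potentials, if and only if $\mathcal G$ has no $K_4$ minor. If $\mathcal G$ has a $K_4$ minor, almost global stability fails for some such distances and analytic collision-avoiding potentials.

(b) All undesired equilibria are exponentially unstable, for all such distances and all admissible potentials, if and only if $\mathcal G$ has no $K_4$ minor and every edge lies in a cut of at most two edges.

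*Proof.* Every configuration is reduced. Collision-avoiding potentials allow no collapsed edge, so Lemma 3.4 gives sufficiency in (a).

For sufficiency in (b), suppose $p$ is spurious. By Lemma 3.4, all $g_{ij}\le0$ and some edge is collapsed. Take a cut of at most two edges containing it, and let $x$ be the indicator vector of one side. Then $\Omega(x)<0$. The cut contains at most one nonzero edge vector, so this contradicts Lemma 3.2(b).

Necessity is proved in Appendix B. ∎

### C. Formations in 3-D space

Structure theorems of the following kind are known; see [16], [20]. We include a proof of the form we need.

**Lemma 3.6.** A 2-connected graph with a $K_4$ minor and no $K_{1,1,3}$ minor is one of the following:

1. a wheel with its rim edges replaced by paths;
2. $K_4$ with the three edges at one node $h$ replaced by paths;
3. $K_4$ with two disjoint edges replaced by paths of length at least two;
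4. a prism with the three edges between its triangles replaced by paths;
5. $K_{3,3}$.

*Proof.* See Appendix C. ∎

**Theorem 3.2.** Let $d=3$, and let $\mathcal G$ have no $K_{1,1,3}$ minor. Then, for all feasible distances and admissible potentials, every undesired equilibrium is exponentially unstable.

*Proof.* Suppose not. By Lemma 3.1, we may assume that $\mathcal G$ is a single block with a reduced spurious equilibrium $p$. By Lemma 3.2(b), $\mathcal G$ is not a single edge. By Lemma 3.5 it has a $K_4$ minor, so Lemma 3.6 applies.

Consider an oriented path whose interior nodes have degree two. By balance, $g_{ij}z_{ij}$ is the same vector $f$ on all its edges. We call $f$ the *force* of the path. If $f\ne0$, the path lies on a line parallel to $f$. If $f=0$, each of its edges is unstressed or collapsed, so $g_{ij}\le0$ along it.

*Case 1.* Apply Lemma 3.3 with $R$ consisting of the hub. A connected subset $S$ of the rim has $|\partial S|\le3$, a contradiction.

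*Case 2.* Apply Lemma 3.3 with $R=\{h\}$. The graph is a triangle with three paths leading to $h$. If $S$ misses the triangle, then $|\partial S|\le2$. Otherwise $S$ meets each path in an initial segment, possibly empty, and $\partial S$ consists of the first node outside $S$ on each path. So $|\partial S|\le3$, a contradiction.

*Case 3.* Let the path $P$ join $a_1,a_2$ and the path $P'$ join $b_1,b_2$. The other four edges are $a_ib_j$.

Suppose both forces are nonzero. Then $P'$ lies on a line $L$. By balance at $a_1$, the force of $P$ is a combination of $z_{a_1b_1}$ and $z_{a_1b_2}$. So all agents lie in the affine hull of $L$ and $p_{a_1}$, contradicting Lemma 3.2(b).

We may therefore assume that $P$ has zero force. Its interior nodes have $\Omega_{vv}\le0$, so $P$ is unstressed by Lemma 3.2(c).

- If $p_{b_1}\ne p_{b_2}$, apply Lemma 3.3 with $R=\{b_1,b_2\}$. Then $S$ is a single node of $P$ or a subpath of the interior of $P'$. Hence $|\partial S|\le3$, a contradiction.
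- If $p_{b_1}=p_{b_2}$, suppose $a_i$ meets a stressed edge. Lemma 3.2(c) gives $p_{a_i}=p_{b_1}$ and $\Omega_{a_ia_i}>0$. This is impossible, since both edges $a_ib_j$ are then collapsed. So all four edges $a_ib_j$ are unstressed. Then $P'$ has zero force and is unstressed, just as $P$ was. Thus $p\in\mathcal Q_C$, a contradiction.

*Case 4.* Let the triangles be $a_1a_2a_3$ and $b_1b_2b_3$, and let the path $P_i$ from $a_i$ to $b_i$ have force $f_i$. If one triangle is affinely independent, take it as $R$ and count as in Case 2. So each triangle is collinear. Summing the balance equations of the $a_i$ gives $f_1+f_2+f_3=0$.

First suppose some force is nonzero. Then at least two are, say $f_1$ and $f_2$. Balance at $a_1$ and $b_1$ shows that both triangles span the line $L$ containing $P_1$. Likewise, every path with nonzero force lies in $L$. By Lemma 3.2(b) not all agents lie in $L$, so $f_3=0$.

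The set $F$ of edges outside $P_3$ is then balanced, and Lemma 3.2(a) gives $x$ with $\Omega_F(x)<0$. Reset $x$ to the value $x_{a_3}$ on the interior of $P_3$. Then $\Omega(x)\le\Omega_F(x)<0$, and $x$ changes across at most one edge of $P_3$. A vector orthogonal to this edge and to $L$ contradicts Lemma 3.2(b).

Now suppose all three forces vanish. If a path contains a collapsed edge, extend that edge to a cut by one edge from each other path. The indicator vector of one side has $\Omega(x)<0$, and the cut has at most two nonzero edge vectors. This contradicts Lemma 3.2(b).

Hence the paths are unstressed, and the edge set $F$ of one triangle is balanced and contains a stressed edge. By Lemma 3.2(c), its three nodes have $\Omega_{vv}\ge0$, so they do not all coincide. Take $x$ with $\Omega_F(x)<0$. Subtract an affine function so that $x$ vanishes at two nodes of the triangle with distinct positions. For the third node $v$ we obtain $\Omega_F(x)=\Omega_{vv}x_v^2\ge0$, a contradiction.

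*Case 5.* If one side of $K_{3,3}$ is affinely independent, take it as $R$. Then $S$ is a single node and $|\partial S|=3$, a contradiction. So the affine hull of each side has dimension at most one. By Lemma 3.2(c), a node meeting a stressed edge lies in both hulls. The agents are therefore coplanar, contradicting Lemma 3.2(b). ∎

### D. Characterization by book minors

**Lemma 3.7.** Let $d\ge2$, and let $\mathcal G$ have a $K_{1,1,d}$ minor. For some feasible distances and polynomial admissible potentials, $V$ has an undesired local minimum. If $K_{1,1,d}$ is a subgraph, all desired distances can be taken positive.

*Proof.* Partition $\mathcal V$ into connected sets $A,B,C_1,\dots,C_d$ such that $A$ is adjacent to $B$ and each $C_k$ is adjacent to both. Let $\gamma_1,\dots,\gamma_d$ affinely span a hyperplane $\Pi$. Choose $\alpha\notin\Pi$, and let $\beta$ be its mirror image in $\Pi$. The target $q$ places $A$ at $\alpha$, $B$ at $\beta$, and $C_k$ at $\gamma_k$.

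Use $\phi(x)=x$ inside the sets, $\phi(x)=wx^2$ with $w>0$ on the $A$–$B$ edges, and $\phi(x)=x^2$ elsewhere. Obtain $p^*$ from $q$ by moving $B$ to $\alpha$. At $p^*$, the $A$–$B$ edges are collapsed and all other edges have their desired lengths.

Let $V_0$ be the part of $V$ due to these other edges, and put $\sigma=\sqrt{V_0}$. Choose nodes $a\in A$, $b\in B$ and $c_k\in C_k$. For $p$ near $p^*$, positions within one set differ by $O(\sigma)$. Therefore
$$(p_a-p_b)^T(p_a+p_b-2p_{c_k})=\|p_a-p_{c_k}\|^2-\|p_b-p_{c_k}\|^2=O(\sigma).\tag{3}$$
The vectors $p_a+p_b-2p_{c_k}$ are close to the basis $2(\alpha-\gamma_k)$, so $p_a-p_b=O(\sigma)$. Hence $V_0\ge\mu\sum_{A\text{–}B}\|z_{ij}\|^2$ near $p^*$, with $\mu>0$ independent of $w$. It follows that
$$V(p)-V(p^*)\ge\big(\mu-w\|\alpha-\beta\|^2\big)\sum_{A\text{–}B}\|z_{ij}\|^2,$$
which is nonnegative for small $w$.

If the book is a subgraph, take $A,B,C_k$ to be its single nodes, and place all remaining nodes at further distinct points of $\Pi$. The same estimate applies. ∎

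**Theorem 3.3.** For $d\in\{2,3\}$ and a connected graph $\mathcal G$, the following are equivalent.

(i) $\mathcal G$ has no $K_{1,1,d}$ minor.

(ii) For all feasible distances (zero allowed) and all admissible potentials, every undesired equilibrium of (1) is exponentially unstable.

(iii) For all feasible distances (zero allowed) and all analytic admissible potentials, $\mathcal Q_C$ is almost globally asymptotically stable.

The equivalence also holds for $d\ge4$, provided each block either has no $K_4$ minor or has a node adjacent to all its other nodes.

*Proof.* Lemma 2.1 shows that (ii) implies (iii). A local minimum of an analytic function is Lyapunov stable for its gradient flow [19]. So trajectories starting near the minimum in Lemma 3.7 stay away from $\mathcal Q_C$, and (iii) implies (i).

Assume (i). For $d=3$, statement (ii) is Theorem 3.2. For other $d$, suppose there is a spurious equilibrium. Apply Lemma 3.1, passing to a block first. The resulting graph is 2-connected by Lemma 3.2(b).

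If it has no $K_4$ minor, Lemma 3.5 contradicts (i). This settles $d=2$, because $K_4$ contains $K_{1,1,2}$.

Otherwise it has a node $r$ adjacent to all others, since this property survives both operations of Lemma 3.1. Apply Lemma 3.3 with $R=\{r\}$. The set $S$, the node $r$, and $d$ other nodes of $\partial S$ form a $K_{1,1,d}$ minor, contradicting (i). ∎

**Remark 3.1.** The book is 2-connected, so (i) can be checked block by block. Attaching flex nodes, or gluing graphs that satisfy (i) at single nodes in a tree pattern, preserves it. The two graphs of [1] satisfy (i) because their blocks have at most $d+1$ nodes.

## IV. Formation with an Agent Moving as Leader

As in [1], let one agent $r$ receive an additional input $v_f$. Here $r$ need not be a flex node.

**Theorem 4.1.** Suppose the potentials are analytic and admissible, and (1) has no spurious equilibrium, as under the conditions of Theorems 3.1–3.3. Assume one of the following:

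(a) $v_f(t)$ is piecewise continuous on $[0,T]$ and zero afterwards;

(b) $v_f=k(p_t-p_r)$, with $k>0$ and a fixed point $p_t$.

Then almost every trajectory converges to a point of $\mathcal Q_C$. In case (b), the limit has $p_r=p_t$.

*Proof.* (a) We have $\dot V=-\|\nabla V\|^2+v_f^T\nabla_{p_r}V\le\|v_f\|^2/4$, and the centroid has bounded speed. So solutions exist on $[0,T]$, and $p(0)\mapsto p(T)$ is a $C^1$ local diffeomorphism. The preimage of the null set in Lemma 2.1 is null.

(b) The system is the gradient flow of the analytic function $V+\frac k2\|p_r-p_t\|^2$, whose sublevel sets are compact. Summing the equilibrium equations gives $p_r=p_t$, and hence $\nabla V=0$.

At an undesired equilibrium, choose $u$ with $H(u)<0$. Subtracting $u_r$ from every $u_i$ leaves $H(u)$ unchanged and makes $u_r=0$. So the new Hessian $H(u)+k\|u_r\|^2$ also takes a negative value, and the proof of Lemma 2.1 applies. ∎

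## V. Examples

### A. Books under the standard law

On $K_{1,1,d}$ with common edge $ab$, take $\phi(x)=x^2$ on every edge. Let $\bar d_{ab}=\varepsilon\in(0,1)$, and let all other desired distances be $1$. Put $a$ and $b$ at the origin and the other $d$ agents at the standard basis vectors. Near this configuration, the first equality in (3) gives
$$2V\ge\varepsilon^4+\big(2-2\varepsilon^2-o(1)\big)\|p_a-p_b\|^2 .$$
This is an undesired local minimum. So no minor-closed class larger than that of Theorem 3.3 works, even with positive distances and the unweighted law.

For $d=2$, the graph is a triangulated Laman graph on four agents. Thus collision avoidance cannot be dropped from [6] or from Theorem 3.1(a).

### B. Graphs covered in the plane and in 3-D space

In the plane, Theorem 3.3 covers every graph whose blocks are edges or cycles. The graph $K_{2,3}$ fails condition (i), but Theorem 3.1(b) covers it for positive distances.

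In 3-D, the following graphs satisfy (i).

- Outerplanar graphs do, including all triangulated polygons, because $K_{1,1,3}$ contains $K_{2,3}$.
- Wheels do, because $K_{1,1,3}$ minus any node contains $K_{1,3}$, which is not a minor of a cycle.
- The prism and $K_{3,3}$ do, because their five-node minors have at most one node of degree four.

## VI. Conclusion

In dimensions two and three, one excluded minor decides whether all undesired equilibria of the gradient law are exponentially unstable for all feasible distances and admissible potentials. For analytic potentials, it also decides almost global stability. The exact class for strictly positive distances in 3-D, and the case of general graphs for $d\ge4$, are not settled here.

## Appendix A. Proof of Lemma 3.4

For a pair of nodes $i,j$, set
$$\pi_{ij}(u)=\begin{cases}\big(z_{ij}^T(u_i-u_j)\big)^2,& z_{ij}\ne0,\\ \|u_i-u_j\|^2,& z_{ij}=0.\end{cases}$$

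*Claim.* Let $T$ be a 2-tree with edge weights $\omega$ that vanish on collapsed edges and satisfy $\sum_j\omega_{ij}z_{ij}=0$ for all $i$. Suppose that, for some $K\ge0$, the form
$$Q(u)=\sum_{ij\in T}\big[\omega_{ij}\|u_i-u_j\|^2+K\pi_{ij}(u)\big]$$
is positive semidefinite. Then $\sum_{ij\in T}\omega_{ij}(x_i-x_j)^2\ge0$ for all $x$.

We use induction on $T$. For a single edge, $\omega=0$. Otherwise let $v$ be the last node added, with neighbors $a,b$.

*Suppose $\omega_{va}=\omega_{vb}=0$.* Given $u$ on $T-v$, choose $u_v$ as follows.

- If $p_a=p_b$, take $u_v=u_a$.
- If $p_a\ne p_b$ and $p_v=(1-t)p_a+tp_b$, take $u_v=(1-t)u_a+tu_b$. Then $\pi_{va}=t^4\pi_{ab}$ and $\pi_{vb}=(1-t)^4\pi_{ab}$.
- Otherwise $z_{va}$ and $z_{vb}$ are independent, and we solve $\pi_{va}=\pi_{vb}=0$ for $u_v$.

In each case, $\pi_{va}+\pi_{vb}\le C\pi_{ab}$ with $C$ independent of $u$. So the hypothesis holds on $T-v$ with a larger $K$, and induction applies.

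*Suppose $\omega_{va}\neq0$* (the case $\omega_{vb}\ne0$ is symmetric). Then $\omega_{va}z_{va}=-\omega_{vb}z_{vb}\ne0$. Choose $\nu\neq0$ orthogonal to these parallel vectors, and let $u$ equal $\nu$ at $v$ and zero elsewhere. All $\pi_{ij}(u)$ vanish, so $Q(u)=s\|\nu\|^2$, where $s=\omega_{va}+\omega_{vb}$. If $s=0$, then $Qu=0$, whereas $(Qu)_a=-\omega_{va}\nu\ne0$. Hence $s>0$.

With $t=\omega_{vb}/s$, balance gives $p_v=(1-t)p_a+tp_b$, and therefore $p_a\ne p_b$. For all $x$,
$$\omega_{va}(x_v-x_a)^2+\omega_{vb}(x_v-x_b)^2=s\big(x_v-(1-t)x_a-tx_b\big)^2+\frac{\omega_{va}\omega_{vb}}s(x_a-x_b)^2.\tag{4}$$
Delete $v$ and add $\omega_{va}\omega_{vb}/s$ to $\omega_{ab}$. The new weights are balanced, because $\omega_{va}z_{av}=(\omega_{va}\omega_{vb}/s)z_{ab}$, and similarly at $b$. They still vanish on collapsed edges.

Substituting $u_v=(1-t)u_a+tu_b$ in $Q$ and using (4) verifies the hypothesis on $T-v$, with a larger $K$. Induction and (4) then give the claim for $T$.

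To prove the lemma, embed $\mathcal G$ in a 2-tree $T$ by (G1). Let $F$ be the set of non-collapsed edges of $\mathcal G$, which is balanced. Put $\omega=g$ on $F$ and $\omega=0$ elsewhere. Collapsed edges of $\mathcal G$ have $g_{ij}<0$, so $Q\ge H\ge0$ for large $K$. The claim gives $\Omega_F\ge0$.

By Lemma 3.2(a), no edge of $F$ is stressed, so each has its desired length. Since $p$ is undesired, $F\ne\mathcal E$. ∎

## Appendix B. Necessity in Theorem 3.1

*Graphs with a $K_4$ minor.* Partition $\mathcal V$ into four connected, pairwise adjacent sets $\mathcal V_1,\dots,\mathcal V_4$. Put
$$\gamma_1=(-1,0),\quad\gamma_2=(1,0),\quad\gamma_3=(0,1),\quad\gamma_4=(0,-2).$$
For small $\varepsilon>0$, choose $q$ in general position, with $\mathcal V_k$ within $\varepsilon$ of $\gamma_k$.

Call *heavy* the edges of one spanning tree in each $\mathcal V_k$, together with one edge between each pair of sets other than $\mathcal V_3,\mathcal V_4$. Use $\phi_{ij}(x)=w_{ij}x^2/(x+\bar d_{ij}^{\,2})$, with $w_{ij}=W$ on heavy edges and $w_{ij}=1$ elsewhere.

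The translations of $\mathcal V_4$ that preserve the lengths of its two outgoing heavy edges form the intersection of two circles. As $\varepsilon\to0$, these tend to circles that cross transversally at $(0,0)$ and $(0,4)$. So we can translate $\mathcal V_4$ to a location near $(0,2)$ with all heavy lengths unchanged. The resulting configuration $p^\circ$ has no collisions, and $V(p^\circ)$ does not depend on $W$.

Let $Z$ be the connected component of $\{V\le V(p^\circ)+1\}$ containing $p^\circ$. For large $W$, every heavy edge is within $\varepsilon$ of its desired length throughout $Z$. Pick $v_k\in\mathcal V_k$. On $Z$, the triangles $v_1v_2v_3$ and $v_1v_2v_4$ have sides within $O(\varepsilon)$ of those of $\gamma_1\gamma_2\gamma_3$ and $\gamma_1\gamma_2\gamma_4$. They never degenerate, so $v_3$ and $v_4$ remain on the same side of the line $v_1v_2$.

An edge between $\mathcal V_3$ and $\mathcal V_4$ therefore has length $1+O(\varepsilon)$ on $Z$, while its desired length is $3+O(\varepsilon)$. So $Z$ misses $\mathcal Q_C$. The set $Z$ is forward invariant, has nonempty interior, and is compact modulo translations. Hence almost global stability fails. A minimizer of $V$ on $Z$ is an interior point, so it is a spurious equilibrium.

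*Graphs with no $K_4$ minor that violate the cut condition.* Choose an edge $ab$ lying in no cut of at most two edges. If some cycle of $\mathcal G$ has a chord, choose $ab$ to be a chord, which has this property.

The graph $\mathcal G-ab$ is connected, and no bridge of it separates $a$ from $b$. So its blocks $M_1,\dots,M_k$ along a path from $a$ to $b$ are 2-connected. Let $a=m_0,m_1,\dots,m_k=b$ be the nodes at which the path enters and leaves these blocks.

No two of the $m_l$ are adjacent in $\mathcal G-ab$. Indeed, nonconsecutive ones share no block. An edge $m_{l-1}m_l$ of $\mathcal G-ab$ would force $k\ge2$, so $ab$ would not be a chord. Yet $m_{l-1}m_l$ would be a chord of a cycle through $ab$, contrary to our choice.

In each $M_l$, take two internally disjoint paths from $m_{l-1}$ to $m_l$. Define $p$ as follows. Put all $m_l$ at the origin. Put the interior nodes of the first paths at distinct nonzero points of the first axis, and those of the second paths likewise on the second axis. Put all other nodes at further distinct points.

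Set $\bar d_{ab}=\varepsilon$, set $\bar d_{ij}=\|z_{ij}\|>0$ on all other edges, and use $\phi(x)=x^2$. Then every $g_{ij}z_{ij}$ vanishes, so $p$ is an undesired equilibrium, with
$$H(u)=-2\varepsilon^2\|u_a-u_b\|^2+4\sum_{ij\ne ab}\big(z_{ij}^T(u_i-u_j)\big)^2.$$
Telescoping each coordinate along the paths on its axis bounds the sum below by a fixed positive multiple of $\|u_a-u_b\|^2$. So $H\succeq0$ for small $\varepsilon$.

It remains to check feasibility. Let $X$ be a component of $M_1-\{m_0,m_1\}$, and let $N_X$ be the subgraph of $M_1$ induced by $X\cup\{m_0,m_1\}$. Some node $y\in X$ separates $m_0$ from $m_1$ in $N_X$. Otherwise Menger's theorem gives two internally disjoint $m_0$–$m_1$ paths through $X$. Together with a path in $X$ joining their interiors, and an $m_0$–$m_1$ path through $ab$, they would give a $K_4$ minor.

Since $p_y\ne0$, for small $\varepsilon$ we can rotate the component of $N_X-y$ containing $m_1$ about $p_y$ until $m_1$ is at distance $\varepsilon$ from the origin. Then rotate all of $N_X$ about the origin to bring $m_1$ to $(\varepsilon,0)$. Do this for every $X$, and reattach the other blocks of $\mathcal G-ab$ by translations. All edge lengths in $\mathcal G-ab$ are preserved, and $b$ is now at distance $\varepsilon$ from $a$. ∎

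## Appendix C. Proof of Lemma 3.6

Let $\mathcal G_0$ and the graphs $N_{ab}$ be as in (G3). Suppose some $N_{ab}$ contains a cycle. In the 2-connected graph $N_{ab}+ab$, there are two disjoint paths from $a$ and $b$ to that cycle, and they do not use the edge $ab$. So $N_{ab}$ has a triangle minor in which $a$ and $b$ belong to different corners.

Since $\mathcal G_0$ is simple and 3-connected, it has two further internally disjoint $a$–$b$ paths, each with an interior node. Together with the triangle, they give a $K_{1,1,3}$ minor.

Thus each $N_{ab}$ is a tree whose only possible leaves are $a$ and $b$, so it is a path. Hence $\mathcal G$ is a subdivision of $\mathcal G_0$. Since $K_5-e$ contains $K_{1,1,3}$, (G4) shows that $\mathcal G_0$ is a wheel, the prism or $K_{3,3}$.

Consider the wheel with hub $h$ and rim $v_1v_2v_3v_4$, and subdivide the spoke $hv_1$ by a node $s$. After contracting $v_1v_2$, the merged node and $h$ are adjacent and have common neighbors $s,v_3,v_4$. This is a $K_{1,1,3}$.

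Each of the following edges becomes a spoke of this wheel after contracting other edges:

- a spoke of a wheel with at least four rim nodes (contract rim edges);
- a triangle edge of the prism (contract an adjacent edge joining the triangles);
- any edge of $K_{3,3}$ (contract an adjacent edge).

None of these can be subdivided. So if $\mathcal G_0\neq K_4$, the graph is of type 1, 4 or 5.

Finally, let $\mathcal G_0=K_4$. If $v_1v_2$, $v_2v_3$ and $v_3v_4$ were all subdivided, contracting the paths $v_1v_3$ and $v_2v_4$ would give a $K_{1,1,3}$ minor. So the subdivided edges contain no three-edge path. They therefore lie in a triangle, lie in a star, or are two disjoint edges. These are types 1, 2 and 3. ∎
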